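\documentclass{article}
\usepackage{amsthm,amssymb,amsmath,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}^{d_1,d_2}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{The Limits of Lag-Dependent Smoothness for Mat\'ern Covariances over the Hypertorus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bachoc, Peron and Porcu built Mat\'ern covariances over a hypertorus cross a Euclidean space whose smoothness parameter $\nu$ depends on the two angular lags. Their conditions force each direct smoothness to be a constant plus a variogram. We ask which $\nu$ become possible when the amplitude and the scale are arbitrary continuous functions of these lags. For infinitely differentiable matrix valued $\nu$ and amplitudes without zeros, the Cauchy--Schwarz inequality is the only obstruction, up to an arbitrarily small perturbation. In the scalar case, with amplitudes allowed to vanish away from lag zero, we list all the infinitely differentiable $\nu$ that occur. \\
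We then prove a sharp lower bound for continuous scalar $\nu$ that are not constant near lag zero. Let $g$ be nondecreasing with values in $(0,1]$. Such a $\nu$ can increase by at most $\rho^2g(\rho)$, at all small chordal distances $\rho$, if and only if $\int_3^\infty |\log g({\rm e}^{-v})|\,v^{-1}(\log v)^{-2}\dd v<\infty$. Thus the quadratic lower bound obeyed by variograms can be beaten by every power of $\log\log(1/\rho)$, and by no power of $\log(1/\rho)$.
\end{abstract}

\section{Introduction}

\subsection{Context}

The hypertorus $\T=\mathbb{S}^{d_1}\times\mathbb{S}^{d_2}$, with $d_1,d_2\ge1$, indexes data that have seasonal or directional coordinates. A componentwise isotropic covariance on $\T\times\R^d$ is a function of the two spherical dot products $s,r\in[-1,1]$ and of the Euclidean distance $h$. Lag zero on the hypertorus is $(s,r)=(1,1)$, and the chordal distance is $\rho=\{2(1-s)+2(1-r)\}^{1/2}$.

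Let $\M(h;\alpha,\nu)=2^{1-\nu}\Gamma(\nu)^{-1}(\alpha h)^\nu\mathcal{K}_\nu(\alpha h)$ be the Mat\'ern function. We study the $p$-variate covariances that are of Mat\'ern type at every angular lag:
\begin{equation}\label{model}
K_{ij}(s,r,h)=A_{ij}(s,r)\,\M\big(h;\alpha_{ij}(s,r),\nu_{ij}(s,r)\big),\qquad i,j=1,\ldots,p.
\end{equation}
The amplitude $[A_{ij}]$, the scale $[\alpha_{ij}]$ and the smoothness $[\nu_{ij}]$ are symmetric matrices of continuous real functions on $[-1,1]^2$, with $\alpha_{ij},\nu_{ij}>0$ and $A_{ii}(1,1)>0$. The excess smoothness
\begin{equation}\label{excess}
\psi_{ij}(s,r)=\nu_{ij}(s,r)-\tfrac12\{\nu_{ii}(1,1)+\nu_{jj}(1,1)\}
\end{equation}
has a direct meaning. Where $A_{ij}\ne0$, the coherence between two Euclidean sections of the field decays like $\omega^{-2\psi_{ij}(s,r)}$ at frequency $\omega$.

\citet[Theorem 3.6]{BPP} proved the validity of (\ref{model}) for a constant scale, for $\nu_{ij}=(\nu_{ii}+\nu_{jj})/2$ and for $A_{ij}=\sigma_i\sigma_j\beta_{ij}\Gamma(\nu_{ij})/\Gamma(\nu_{ij}+d/2)$. There $\sigma_i$ and $\beta_{ij}$ are constants, $\beta_{ii}=1$, and $[\beta_{ij}a^{\nu_{ij}}]$ must be positive definite for every $a\in(0,1]$. By \citet{Sch}, each $\psi_{ii}$ is then a variogram. This imposes infinitely many sign conditions on its Gegenbauer coefficients. It also imposes a growth condition: along a great circle, $\psi_{ii}=\sum_k c_k(1-\cos k\theta)$ with $c_k\ge0$, so that $\psi_{ii}$ either vanishes or is at least $c\theta^2$ near zero. We determine how much of this rigidity comes from the choice of amplitude and scale.

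\subsection{Literature}

For constant parameters, the validity of the multivariate Mat\'ern model is studied by \citet{GKS} and \citet{EPW}, and the necessity of $\psi_{ij}\ge0$ for correlated components is classical. When a parameter varies with the lag, the standard hypothesis is conditional negative definiteness. It governs the range in the class of \citet{Gn}, where \citet{ZP} showed that it is also necessary, for the amplitude prescribed in that class. \citet{DS} use it for the range and shape parameters of many multivariate models. We know of no earlier description of the possible parameter functions when the amplitude is free.

Our problem leads to the search for a multiplier $B$ such that $B{\rm e}^{-t\psi}$ is positive definite for all $t\ge0$. The closest idea is due to \citet{RS}: an integrable function with positive integral on a locally compact abelian group becomes nonnegative after convolution with a suitable nonzero nonnegative function. That result concerns one value of $t$. Here a single multiplier must serve a whole convolution semigroup of signed measures, and obstructions appear.

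We borrow three standard devices. These are partial Fourier transformation \citep{CH,Gn,BPP}, restriction from the ambient space to spheres \citep{Ya}, and expansions of Edgeworth type. The last are familiar from local limit theorems, which for signed convolution powers are treated by \citet{RSC}.

\subsection{The Problems, and our Contribution}

For $p=1$ we drop the indices, and we call $\nu$ \emph{admissible} if (\ref{model}) is positive definite for some $A$ and $\alpha$. Two questions arise. \\
{\bf A.} Which smooth functions can serve as smoothness parameters? \\
{\bf B.} How slowly can an admissible function leave its value at lag zero? \\
Our answers do not depend on $d$, $d_1$ or $d_2$. \\
{\bf 1.} For infinitely differentiable functions, \\
{\bf 1.a)} amplitudes without zeros require $\psi_{ij}\ge0$, and a strict form of these inequalities is sufficient (Theorem \ref{thm:multi}); \\
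{\bf 1.b)} the admissible scalar functions fall into four explicit classes (Theorem \ref{thm:class}). \\
{\bf 2.} For continuous scalar functions, an integral test decides exactly which bounds $\psi\le\rho^2g(\rho)$, with $g$ nondecreasing, force $\nu$ to be constant near lag zero (Theorem \ref{thm:flat}). This is our main result. Its lower bound applies to every model of the form (\ref{model}), and is matched by examples with constant scale and positive amplitude.

Section \ref{sec2} collects the tools. Section \ref{sec3} treats Problem A, and Section \ref{sec4} treats Problem B.

\section{Background Material}\label{sec2}

\subsection{Background from Harmonic Analysis}

Positive definiteness of functions is meant in the nonstrict sense. The letters $c,C$ denote positive constants that may change from line to line. We write $\widehat f(\xi)=\int {\rm e}^{-{\rm i}\xi\cdot x}f(x)\dd x$ and $\jb{\xi}=(1+|\xi|^2)^{1/2}$, and we use Peetre's inequality $\jb{\xi+\eta}\le\sqrt2\jb{\xi}\jb{\eta}$. A bounded, continuous and integrable function is positive definite exactly when its Fourier transform is nonnegative. In the matrix valued case, the transform must be positive semidefinite \citep{Cr}.

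Put $n_i=d_i+1$ and $n=n_1+n_2\ge4$. If $x=(X,Y)\in\R^{n_1}\times\R^{n_2}$ is the difference of two points of $\T$, then
\begin{equation}\label{lift}
s=1-|X|^2/2,\qquad r=1-|Y|^2/2,\qquad \rho=|x|.
\end{equation}
We call a function on $\R^n$ \emph{biradial} if it depends only on $|X|$ and $|Y|$. A positive definite biradial function restricts to a positive definite function of $(s,r)$ on $\T$. A function of $(s,r)$ is \emph{smooth} if it extends to a $C^\infty$ function on $\R^2$. It then lifts through (\ref{lift}) to a smooth biradial function, denoted by the same letter.

In the opposite direction, we can restrict to a product of two great circles. If $f(s,r)$ is positive definite on $\T$, then $f(\cos\theta_1,\cos\theta_2)$ is positive definite on $\R^2$. We refer to $\theta_1,\theta_2$ as the angular variables.

\subsection{Mat\'ern Covariances at High Frequencies}

\begin{lemma}\label{lem:red}
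(i) Let $[B_{ij}]$ be a symmetric matrix of continuous functions with $B_{ii}(1,1)>0$, such that $[B_{ij}{\rm e}^{-t\psi_{ij}}]$ is positive definite on $\T$ for all $t\ge0$. Then (\ref{model}) is positive definite for $A_{ij}=B_{ij}\Gamma(\nu_{ij})/\Gamma(\nu_{ij}+d/2)$ and any common constant scale $\alpha$. \\
(ii) If (\ref{model}) is positive definite, then $\psi_{ij}\ge0$ wherever $A_{ij}\neq0$. If moreover $p=1$, there are a continuous function $\beta$, with $\beta(1,1)=1$ and with the same zeros as $A$, and continuous positive definite functions $\phi_t$ of $(s,r)$, such that
\begin{equation}\label{asym}
\sup|\phi_t-\beta{\rm e}^{-t\psi}|\le C/t,\qquad t\ge1.
\end{equation}
\end{lemma}
{\bf Proof.} The spectral density of (\ref{model}) in the Euclidean variable is
$$F_{ij}(s,r,\omega)=\widetilde\beta_{ij}\,(\alpha_{ij}^2+\omega^2)^{-\nu_{ij}-d/2},\qquad
\widetilde\beta_{ij}=A_{ij}\frac{\Gamma(\nu_{ij}+d/2)\,\alpha_{ij}^{2\nu_{ij}}}{\Gamma(\nu_{ij})\,\pi^{d/2}}.$$
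If $[F_{ij}(\cdot,\cdot,\omega)]$ is positive definite for every $\omega$, then so is the mixture (\ref{model}). Conversely, if (\ref{model}) is positive definite, every finite linear combination of Euclidean sections of the field has a nonnegative spectral density. This says that $[F_{ij}(\cdot,\cdot,\omega)]$ is positive definite.

In (i) we have $F_{ij}=\pi^{-d/2}(\alpha^2+\omega^2)^{-d/2}B_{ij}{\rm e}^{-t\nu_{ij}}$ with $t=\log(1+\omega^2/\alpha^2)$. Replacing $\nu_{ij}$ by $\psi_{ij}$ is a diagonal congruence, and (i) follows.

For the first claim of (ii), let $\omega\to\infty$ in $F_{ij}(s,r,\omega)^2\le F_{ii}(1,1,\omega)F_{jj}(1,1,\omega)$. For the second, take $\beta=\widetilde\beta/\widetilde\beta(1,1)$ and
$$\phi_t=\beta{\rm e}^{-t\psi}(1+\alpha^2{\rm e}^{-t})^{-\nu-d/2},$$
which is a positive multiple of $F(\cdot,\cdot,{\rm e}^{t/2})$. Since $|\beta{\rm e}^{-t\psi}|\le|\beta|$, we get (\ref{asym}). \hfill$\Box$

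\subsection{Asymptotically Positive Pairs}

Let $\beta$ and $\psi\ge0$ be bounded, continuous, even real functions on $\R$ or $\R^2$, with $\beta(0)=1$ and $\psi(0)=0$. We call $(\beta,\psi)$ an \emph{asymptotically positive pair} if (\ref{asym}) holds with continuous, real, positive definite functions $\phi_t$.

An admissible $\nu$ gives such a pair in the angular variables, and also on each of the two axes. For this we replace $\psi$ by $\max(\psi,0)$, which changes neither $\beta{\rm e}^{-t\psi}$ nor the values of $\psi$ near the origin. Our necessary conditions for admissibility use only this pair.

\begin{lemma}\label{lem:sub}
Let $(\beta,\psi)$ be asymptotically positive and let $\eta>0$. For $\theta,\theta'$ in some neighborhood of the origin,
$$\sqrt{\psi(\theta+\theta')}\le(1+\eta)\big\{\sqrt{\psi(\theta)}+\sqrt{\psi(\theta')}\big\}.$$
In particular, $\psi(2\theta)\le8\psi(\theta)$ near the origin. If $\psi(\theta)=O(|\theta|^4)$, then $\psi$ vanishes near the origin.
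\end{lemma}
{\bf Proof.} Suppose the inequality fails along $\theta_j,\theta_j'\to0$. Then $m_j=\psi(\theta_j+\theta_j')$ is positive and tends to zero. Along a subsequence, $\psi(\theta_j)/m_j\to a$ and $\psi(\theta_j')/m_j\to b$, with $\sqrt a+\sqrt b<1$.

Apply (\ref{asym}) with $t=\tau/m_j$ at the points $0,\theta_j,\theta_j+\theta_j'$. In the limit, $[{\rm e}^{-\tau D_{kl}}]$ is positive semidefinite for all $\tau>0$, where $D$ is symmetric with zero diagonal and $(D_{12},D_{23},D_{13})=(a,b,1)$. By \citet{Sch}, the $\sqrt{D_{kl}}$ are Euclidean distances. This contradicts the triangle inequality. The last claim follows from $\psi(\theta)\le8^j\psi(2^{-j}\theta)$. \hfill$\Box$

\section{Theoretical Results for Smooth Parameters}\label{sec3}

\subsection{A Multivariate Mat\'ern Model beyond Variograms}

\begin{theorem}\label{thm:multi}
(i) If (\ref{model}) is positive definite and no $A_{ij}$ has a zero, then $\psi_{ij}\ge0$ on $[-1,1]^2$ for all $i,j$. \\
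(ii) Let the $\nu_{ij}$ be smooth. Suppose that $\psi_{ij}(s,r)>0$ unless $i=j$ and $(s,r)=(1,1)$, and that $\partial_s\nu_{ii}(1,1)<0$ and $\partial_r\nu_{ii}(1,1)<0$ for all $i$. Then for every $\mu>0$ there is $T>0$ such that
$$K_{ij}(s,r,h)=\M(\rho;1,\mu)\,{\rm e}^{-T\psi_{ij}(s,r)}\,\frac{\Gamma(\nu_{ij}(s,r))}{\Gamma(\nu_{ij}(s,r)+d/2)}\,\M\big(h;\alpha,\nu_{ij}(s,r)\big)$$
is positive definite on $\T\times\R^d$, for all $d$ and all $\alpha>0$.
\end{theorem}

If a smooth matrix satisfies the inequalities in (i), then $\nu_{ij}+\varepsilon(\rho^2+1_{\{i\ne j\}})$ satisfies (ii) for every $\varepsilon>0$. Hence (i) is the only constraint that is closed under limits. A scalar example is $\nu=1+(1-s)+(1-r)+(1-s)^2$. Its excess is not a variogram, because $\cos2\theta_1$ has a positive coefficient. The proof rests on a lower bound for Fourier transforms.

\begin{lemma}\label{lem:edge}
Let $\zeta\in C_c^\infty(\R^\ell)$ be real and even, with $\zeta(0)=1$. Let $\psi$ be real, even and smooth near the support of $\zeta$. Suppose that $\psi(0)=0$, that the Hessian $\psi''(0)$ is strictly positive definite, and that $\psi>0$ on the rest of that support. Put $M(x)=\M(|x|;1,\mu)$ and $m=\ell+2\mu$. Then, for all large $t$,
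$$\widehat{M\zeta{\rm e}^{-t\psi}}(\xi)\ge c\,t^{-m/2}\jb{\xi}^{-m},\qquad\xi\in\R^\ell.$$
\end{lemma}
{\bf Proof.} Let $\varepsilon=t^{-1/2}$ and $f_\varepsilon(y)=\zeta(\varepsilon y)\exp\{-\varepsilon^{-2}\psi(\varepsilon y)\}$. On the support of $\zeta(\varepsilon y)$, the function
$$\varepsilon^{-2}\psi(\varepsilon y)=\int_0^1(1-u)\,y^\top\psi''(u\varepsilon y)\,y\dd u$$
is at least $c|y|^2$, and its derivatives in $(\varepsilon,y)$ grow polynomially in $y$. Thus every derivative of $f_\varepsilon(y)$ in $(\varepsilon,y)$ is $O({\rm e}^{-c|y|^2})$, uniformly for $0\le\varepsilon\le1$. At $\varepsilon=0$ these derivatives are polynomial multiples of the Gaussian $f_0$. Taylor's formula in $\varepsilon$ gives, for every $N$,
$$\widehat f_\varepsilon(\eta)=\widehat f_0(\eta)\Big\{1+\sum_{j=1}^{N-1}\varepsilon^jp_j(\eta)\Big\}+O\big(\varepsilon^N\jb{\eta}^{-N}\big),$$
with real polynomials $p_j$. For large $t$, the bracket exceeds $1/2$ on $|\eta|\le\log t$. On $|\eta|>\log t$, the first term is absorbed by the remainder. Hence
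$$\widehat f_\varepsilon(\eta)\ge c\,1_{\{|\eta|\le1\}}-C\,t^{-N/2}\jb{\eta}^{-N}.$$

The transform in the statement is a fixed positive multiple of $\int\jb{\xi-\sqrt t\,\eta}^{-m}\widehat f_\varepsilon(\eta)\dd\eta$. By Peetre's inequality it is at least $(ct^{-m/2}-Ct^{(m-N)/2})\jb{\xi}^{-m}$, provided $N>m+\ell$. We take $N>2m+\ell$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:multi}.} Part (i) is contained in Lemma \ref{lem:red}. For (ii), lift the $\psi_{ij}$ to $\R^n$. The Hessian of $\psi_{ii}$ at zero is diagonal, with positive entries $-\partial_s\nu_{ii}(1,1)$ and $-\partial_r\nu_{ii}(1,1)$. Choose a biradial $\zeta\in C_c^\infty(\R^n)$, equal to one on $\{|X|\le2,|Y|\le2\}$, such that the strict inequalities persist on its support.

Consider the Fourier transform of $[M\zeta{\rm e}^{-t\psi_{ij}}]$. By Lemma \ref{lem:edge}, its diagonal entries are at least $ct^{-m/2}\jb{\xi}^{-m}$. For $i\ne j$, every derivative of $\zeta{\rm e}^{-t\psi_{ij}}$ is $O({\rm e}^{-ct})$. By Peetre's inequality, the off-diagonal entries are therefore $O({\rm e}^{-ct}\jb{\xi}^{-m})$. So the matrix is diagonally dominant for all $\xi$, once $t\ge T$. We apply Lemma \ref{lem:red}(i) with $B_{ij}=M{\rm e}^{-T\psi_{ij}}$. \hfill$\Box$

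\subsection{The Classification in the Scalar Case}

We now settle the cases in which a first derivative vanishes. Subscripts denote partial derivatives. Recall that admissibility allows the amplitude to vanish away from $(1,1)$.

\begin{theorem}\label{thm:class}
A smooth function $\nu>0$ is admissible if and only if one of the following holds. \\
(a) $\nu$ is constant near $(1,1)$. \\
(b) $\nu_s(1,1)<0$ and $\nu_r(1,1)<0$. \\
(c) $\nu_s(1,1)<0$, the function $\nu(1,\cdot)$ is constant near $1$, and either $\nu_{sr}(1,1)<0$ or $\nu_s(1,\cdot)$ is constant near $1$. \\
(d) Condition (c) holds with $s$ and $r$ interchanged.
\end{theorem}

For instance, $1+(1-s)(2+r)$ is admissible. Neither $1+(1-s)(2-r)$ nor $1+(1-s)\{5-(1-r)^2\}$ is admissible, although both satisfy $\psi\ge0$.

\medskip\noindent
{\bf Proof.} \emph{Necessity.} In angular variables, $\psi(\theta_1,0)=-\frac12\nu_s(1,1)\theta_1^2+O(\theta_1^4)$, and similarly on the other axis. So both first derivatives are nonpositive. By Lemma \ref{lem:sub}, if one of them is zero, then $\psi$ vanishes near the origin on the corresponding axis. If both are zero, the same lemma gives (a).

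By symmetry, it remains to treat $\nu_s(1,1)<0=\nu_r(1,1)$. Then $\nu(1,\cdot)$ is constant near $1$. For some $\varepsilon>0$ and all $|\theta_2|\le\varepsilon$,
$$\psi(\theta_1,\theta_2)=a(\theta_2)\theta_1^2+O(\theta_1^4),\qquad a(\theta_2)=-\tfrac12\nu_s(1,\cos\theta_2)>0.$$
Let $\Delta(\theta_2)=(1-|\theta_2|/\varepsilon)_+$. As $t\to\infty$, the positive definite functions $\Delta(\theta_2)\phi_t(z/\sqrt t,\theta_2)$ converge to $\Delta(\theta_2)\beta(0,\theta_2){\rm e}^{-a(\theta_2)z^2}$. A Fourier transform in $z$ shows that $\Delta\,\beta(0,\cdot)\,a^{-1/2}{\rm e}^{-u/a}$ is positive definite for all $u\ge0$. Hence
$$\frac1{a(\theta_2)}-\frac1{a(0)}=-\frac{\nu_{sr}(1,1)}{4a(0)^2}\,\theta_2^2+O(\theta_2^4)$$
is nonnegative wherever $\Delta\,\beta(0,\cdot)\ne0$, and it agrees near zero with the second member of an asymptotically positive pair. By Lemma \ref{lem:sub}, either $\nu_{sr}(1,1)<0$ or $a$ is constant near zero. This is (c).

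\emph{Sufficiency.} We construct a biradial $B$ on $\R^n$ for use in Lemma \ref{lem:red}(i). In case (a), any nonzero continuous radial positive definite function with small support will do. In case (b), take $B=M\zeta{\rm e}^{-T\psi}$ from Lemma \ref{lem:edge}, with $\zeta$ radial and of small support.

Consider case (c), and put $a(Y)=-\frac12\nu_s(1,1-|Y|^2/2)$. We work in a small ball of $\R^{n_2}$ on which $a\ge c$. Near the origin,
\begin{equation}\label{split}
\psi=a(Y)|X|^2+w(X,Y),
\end{equation}
where $w$ is $|X|^4$ times a smooth biradial function. We choose $w$ with a support so small that $|w|\le a|X|^2/2$.

There is a smooth radial $b(Y)$, with small support and $b(0)>0$, such that ${\rm e}^{-|Y|}b\,{\rm e}^{-u/a}$ is positive definite for all $u\ge0$. If $\nu_{sr}(1,1)<0$, this is Lemma \ref{lem:edge} with $\mu=1/2$, applied to $1/a-1/a(0)$. If $a$ is constant near zero, we take $b$ positive definite. It follows that
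$$G_t:={\rm e}^{-|Y|}b\,a^{n_1/2}{\rm e}^{-ta|X|^2}=(4\pi t)^{-n_1/2}\int_{\R^{n_1}}{\rm e}^{{\rm i}\xi\cdot X}\,{\rm e}^{-|Y|}b\,{\rm e}^{-|\xi|^2/(4ta)}\dd\xi$$
is positive definite on $\R^n$ for every $t>0$.

It remains to account for $w$. Let $P={\rm e}^{-|X|-|Y|}$, so that $\widehat P(\xi,\eta)=c\jb{\xi}^{-n_1-1}\jb{\eta}^{-n_2-1}$. Fix a radial $\zeta\in C_c^\infty(\R^{n_1})$ with $0\le\zeta\le1$ and $\zeta=1$ on the unit ball. For $t\ge1$, put $w_t=\zeta(t^{1/3}X)w$. The functions $t^{4/3}w_t(t^{-1/3}X,Y)$ have a common compact support and uniformly bounded derivatives of each order. Therefore
$$|\widehat{w_t}(\xi,\eta)|\le Ct^{-(4+n_1)/3}\jb{t^{-1/3}\xi}^{-n_1-1}\jb{\eta}^{-n_2-1}\le\lambda t^{-1}\widehat P(\xi,\eta)$$
for a constant $\lambda$. So $\lambda P-tw_t$ is positive definite. Now write
\begin{equation}\label{three}
PG_t{\rm e}^{\lambda P-tw}=PG_t+PG_t({\rm e}^{\lambda P-tw_t}-1)+P{\rm e}^{\lambda P-|Y|}R_t,
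\end{equation}
where $R_t=b\,a^{n_1/2}{\rm e}^{-ta|X|^2}({\rm e}^{-tw}-{\rm e}^{-tw_t})$.

Since $G_t(X,Y)=G_1(\sqrt tX,Y)$, the spectral measure of $G_t$ has mass at least $c$ in $\{|\xi|\le C\sqrt t,|\eta|\le C\}$. By Peetre's inequality, the first term of (\ref{three}) has transform at least $ct^{-(n_1+1)/2}\widehat P$. The second term is positive definite.

For the third term, $R_t$ is smooth and is supported in the part of a fixed compact set where $|X|\ge t^{-1/3}$. Both $a|X|^2+w$ and $a|X|^2+w_t$ are at least $ct^{-2/3}$ there. Thus $|\widehat{R_t}|\le C_Nt^{-N}\widehat P$ for every $N$. The factor $P{\rm e}^{\lambda P-|Y|}$ is positive definite, so the transform of the third term is bounded in modulus by $C_Nt^{-N}$ times that of
$$P^2{\rm e}^{\lambda P-|Y|}=\sum_{j\ge0}\frac{\lambda^j}{j!}\,{\rm e}^{-(j+2)|X|-(j+3)|Y|}.$$
By the formula for the Poisson kernel, this last transform is at most $\sum_j(j+2)(j+3)\lambda^j\widehat P/j!=C\widehat P$.

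Hence (\ref{three}) is positive definite for $t\ge T$. We take for $B$ the product of $PG_T{\rm e}^{\lambda P-Tw}$ with a nonzero continuous radial positive definite function supported where (\ref{split}) holds. Case (d) is symmetric. \hfill$\Box$

\section{Evading the Quadratic Lower Bound}\label{sec4}

By Theorem \ref{thm:class}, a smooth admissible $\nu$ with $\psi=o(\rho^2)$ is constant near lag zero. This fails for continuous functions, and the next result measures the failure exactly.

\begin{theorem}\label{thm:flat}
Let $g:(0,1]\to(0,1]$ be nondecreasing. The following are equivalent. \\
(i) There is an admissible $\nu$, not constant on any neighborhood of $(1,1)$, such that $\nu(s,r)-\nu(1,1)\le\rho^2g(\rho)$ for all small $\rho>0$. \\
(ii) We have
\begin{equation}\label{test}
\int_3^\infty\log\frac1{g({\rm e}^{-v})}\,\frac{{\rm d}v}{v(\log v)^2}<\infty.
\end{equation}
Under (ii), one can take $\nu>\nu(1,1)$ away from $(1,1)$, a strictly positive amplitude and any constant scale.
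\end{theorem}

For every $a>0$, the bound $\psi\le\rho^2(\log\log1/\rho)^{-a}$ is thus attainable. The bound $\psi\le\rho^2(\log1/\rho)^{-a}$ forces $\psi$ to vanish near lag zero. We prove the two implications in turn.

\subsection{The Lower Bound}

The idea is that each drop of $\psi(\theta)/\theta^2$ by a factor of four uses up part of the spectral mass of $\beta$. A drop completed at scale $\theta$ costs at least $c/\log\log(1/\theta)$, and the total is finite. We first prepare a test function whose spectrum avoids the origin.

\begin{lemma}\label{lem:k}
There is a real, even Schwartz function $k$ with $\int_0^\infty k=0$, such that $\int_0^\infty kf\ge0$ for every continuous, real, positive definite $f$, and such that
\begin{align*}
D(\kappa)&:=\int_0^\infty k(z){\rm e}^{-\kappa z^2}\dd z\in[0,C{\rm e}^{-1/(5\kappa)}],&&\kappa>0,\\
H(\kappa)&:=\int_0^\infty k(z)(1-{\rm e}^{-\kappa z^2})\log z\dd z=h_0\kappa+O(\kappa^2),&&\kappa\downarrow0,
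\end{align*}
with $h_0>0$.
\end{lemma}
{\bf Proof.} Let $k=\widehat w$, where $w\ge0$ is smooth, even, nonzero and supported in $1\le|\xi|\le2$. For even $f$ of polynomial growth, $\int_0^\infty kf$ is half the value of the distribution $\widehat f$ at $w$. This gives the first two claims, and also $D(\kappa)=\frac12\sqrt{\pi/\kappa}\int w(\xi){\rm e}^{-\xi^2/(4\kappa)}\dd\xi$.

Away from zero, the transform of $\log|z|$ is $-\pi/|\xi|$, so that of $z^2\log|z|$ is $2\pi/|\xi|^3$. Hence $h_0=\int_0^\infty k(z)z^2\log z\dd z=\pi\int w(\xi)|\xi|^{-3}\dd\xi>0$. \hfill$\Box$

\medskip\noindent
{\bf Proof that (i) implies (ii).} We may assume $g(0+)=0$, since otherwise (\ref{test}) is clear. By Lemma \ref{lem:sub}, on one of the two angular axes $\psi$ does not vanish identically near zero. On this axis we have an asymptotically positive pair with $\psi(\theta)\le\theta^2g(\theta)$ for small $\theta>0$, because $\rho\le\theta$. For $v\in\R$, put
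$$b(v)=\beta({\rm e}^{-v}),\qquad q(v)={\rm e}^{2v}\psi({\rm e}^{-v}),\qquad Q(v)=\sup_{v'\ge v}q(v').$$
The function $q$ is bounded and continuous, it tends to zero at $+\infty$, and $Q>0$. For large $j$, let $v_j$ be the largest solution of $q(v)=4^{-j}$. Then $v_j\uparrow\infty$ and $Q(v_j)=4^{-j}$. We shall prove that
\begin{equation}\label{sum}
\sum_j\frac1{\log v_j}<\infty.
\end{equation}

\emph{Step 1: the shape of $q$ near $v_j$.} Lemma \ref{lem:sub} gives $Q(v-\log2)\le2Q(v)$ for large $v$. Since $Q$ is also bounded and positive, iteration gives
\begin{equation}\label{up}
q(v)\le C\,4^{-j}\exp\{(v_j-v)_+\},\qquad v\in\R.
\end{equation}
We also claim that, for fixed $L>3$ and all large $j$,
\begin{equation}\label{low}
q(v)\ge\tfrac34\,4^{-j},\qquad v_j+3\le v\le v_j+L.
\end{equation}
Indeed, write ${\rm e}^{-v_j}=N{\rm e}^{-v}+\theta'$, with an integer $N\le{\rm e}^L$ and $0\le\theta'<{\rm e}^{-v}$. Apply Lemma \ref{lem:sub} at most $N$ times and divide by ${\rm e}^{-v_j}$. As $j\to\infty$, uniformly in $v$,
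$$2^{-j}\le(1+o(1))\big\{\sqrt{q(v)}+{\rm e}^{-3}2^{-j}\big\}.$$
Since $(1-{\rm e}^{-3})^2>3/4$, this proves (\ref{low}).

\emph{Step 2: positivity at one scale.} For $\tau,u\ge0$, define
$$I_\tau(u)=\int_0^\infty k(z)\,\beta(z{\rm e}^{-u})\exp\{-\tau{\rm e}^{2u}\psi(z{\rm e}^{-u})\}\dd z.$$
Use (\ref{asym}) with $t={\rm e}^u+\tau{\rm e}^{2u}$, and note that ${\rm e}^u\psi(z{\rm e}^{-u})\le C{\rm e}^{-u}z^2$. Then $I_\tau(u)$ is within $C{\rm e}^{-u}$ of $\int_0^\infty k(z)\phi_t(z{\rm e}^{-u})\dd z\ge0$. With $C$ independent of $\tau$, we obtain
\begin{equation}\label{pos}
I_0(u)-I_\tau(u)\le I_0(u)+C{\rm e}^{-u}.
\end{equation}

\emph{Step 3: the cost of one drop.} Fix $L\ge18$, to be chosen shortly. Put
$$\sigma_j(u)=\min\{1,(u-v_j)_+/L\},\quad\chi_j=\sigma_j-\sigma_{j+1}\ge0,\quad\kappa_j=\frac1{10\log v_{j+1}},\quad\tau=4^j\kappa_j.$$
The substitution $v=u-\log z$ gives
$$J_j:=\int\chi_j(I_0-I_\tau)\dd u=\int_\R b(v)\int_0^\infty\chi_j(v+\log z)\,k(z)\big(1-{\rm e}^{-\tau q(v)z^2}\big)\dd z\dd v.$$
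The slope of $\chi_j$ jumps by $\pm1/L$ at the four points $y=v_j,\,v_j+L,\,v_{j+1},\,v_{j+1}+L$. Hence, for almost every $v$,
$$|\chi_j(v+\ell)-\chi_j(v)-\ell\chi_j'(v)|\le\frac{|\ell|}L\sum_y1_{\{|v-y|\le|\ell|\}}.$$
Taking $\ell=\log z$, we find
\begin{equation}\label{key}
J_j=-\int b\,\chi_j\,D(\tau q)\dd v+\int b\,\chi_j'\,H(\tau q)\dd v+E_j.
\end{equation}
By (\ref{up}) and the inequality $1-{\rm e}^{-x}\le x$,
$$|E_j|\le\frac{C\kappa_j}L\int_0^\infty|k(z)|\,z^2(\log z)^2{\rm e}^{|\log z|}\dd z=\frac{C_1\kappa_j}L.$$
The constant $C_1$ depends on neither $j$ nor $L$. We choose $L$ so that $C_1/L\le h_0/8$.

On the support of $\chi_j$ we have $\tau q\le\kappa_j$, and $\int\chi_j=v_{j+1}-v_j$. So the first integral in (\ref{key}) is bounded in modulus by
$$Cv_{j+1}{\rm e}^{-1/(5\kappa_j)}=C/v_{j+1}=o(\kappa_j).$$
The second integral is the mean of $bH(\tau q)$ over $[v_j,v_j+L]$, minus its mean over $[v_{j+1},v_{j+1}+L]$. On both intervals, $bH(\tau q)=(1+o(1))h_0\tau q$. By (\ref{low}), the first mean is at least $(5/8-o(1))h_0\kappa_j$. The second is at most $(1/4+o(1))h_0\kappa_j$, because $q\le4^{-j-1}$ there. We conclude that $J_j\ge h_0\kappa_j/8$ for $j\ge j_0$, and we may assume $v_{j_0}\ge3$.

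\emph{Step 4: the total cost.} Let $\chi=\sum_{j_0\le j<j_1}\chi_j=\sigma_{j_0}-\sigma_{j_1}$, whose total variation is at most $2$. Since $\int_0^\infty k=0$,
\begin{align*}
\int\chi I_0\dd u&=\int_\R b(v)\int_0^\infty k(z)\{\chi(v+\log z)-\chi(v)\}\dd z\dd v\\
&\le2\sup|b|\int_0^\infty|k(z)\log z|\dd z.
\end{align*}
Together with (\ref{pos}), this bounds $\sum_{j_0\le j<j_1}J_j$ independently of $j_1$. Now (\ref{sum}) follows from Step 3.

Finally, let $N(v)=\#\{j\ge j_0:v_j<v\}$. For large $v$, monotonicity gives $g({\rm e}^{-v})\ge Q(v)\ge4^{-j_0-N(v)}$. Since
\begin{equation}\label{count}
\int_3^\infty\frac{N(v)\dd v}{v(\log v)^2}=\sum_{j\ge j_0}\frac1{\log v_j},
\end{equation}
we obtain (\ref{test}). \hfill$\Box$

\subsection{A Matching Construction}

{\bf Proof that (ii) implies (i).} If $g(0+)>0$, take $\nu=1+g(0+)\rho^2$ and $B=1$ in Lemma \ref{lem:red}(i). We now assume $g(0+)=0$.

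\emph{Step 1: regularization.} For $j\ge1$, let $v_j=\inf\{v\ge3:\log(1/g({\rm e}^{-v}))\ge j\}$. The computation in (\ref{count}) shows that $\sum_j1/\log v_j<\infty$. For $v\ge0$, define
$$\Lambda(v)=4\sum_j\frac v{v+v_j},\qquad\epsilon(v)=\Lambda'(v)=4\sum_j\frac{v_j}{(v+v_j)^2}.$$
For $v\ge v_1$ we have $\Lambda(v)\ge2\#\{j:v_j\le v\}\ge\log(1/g({\rm e}^{-v}))$. The function $\epsilon$ is positive and decreasing. Termwise differentiation gives
\begin{equation}\label{reg}
|\Lambda^{(i)}|\le i!\,\epsilon\quad(i\ge1),\qquad|\epsilon'(v)|\le2\epsilon(v)/(v+3).
\end{equation}
In particular, $\epsilon(v-\ell)\le{\rm e}^\ell\epsilon(v)$ for $0\le\ell\le v$. For $v\ge3$ we have $\min(1,v/v_j)\le\log v/\log v_j$, and so
\begin{equation}\label{small}
\epsilon(v)\le\Lambda(v)/v\le C(\log v)/v.
\end{equation}

Put $\delta(v)=\epsilon(v)/\log v$ for $v\ge3$. This function is decreasing, and (\ref{reg}) gives $|\delta'|\le3\delta/v$. Hence $v^3\delta(v)$ and ${\rm e}^v\delta(v)$ are nondecreasing. Splitting the integral of the $j$th term at $\sqrt{v_j}$, we also get
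\begin{equation}\label{mass}
\int_3^\infty\delta(v)\dd v\le4\sum_j\Big(\frac1{\sqrt{v_j}}+\frac2{\log v_j}\Big)<\infty.
\end{equation}

On the unit ball of $\R^n$, let $\psi_0(x)=|x|^2\exp\{-\Lambda(\log1/|x|)\}$, with $\psi_0(0)=0$. Fix a smooth radial $\zeta$, supported in $|x|<1$ and equal to one for $|x|\le3/4$.

\emph{Step 2: the distance to a Gaussian.} Write a large $t$ as $t=\exp\{2U+\Lambda(U)\}$, and put $\epsilon_U=\epsilon(U)\le1$. Define $E$ by
$$f_U(y):=(\zeta{\rm e}^{-t\psi_0})({\rm e}^{-U}y)={\rm e}^{-|y|^2}+E(y).$$
We claim that, uniformly in large $U$,
\begin{equation}\label{Ehat}
|\widehat E(\xi)|\le C\epsilon_U\jb{\xi}^{-n-2}.
\end{equation}
We have $t\psi_0({\rm e}^{-U}y)=|y|^2+W(y)$, where
$$W=|y|^2({\rm e}^{\Theta}-1),\qquad\Theta(y)=\Lambda(U)-\Lambda(U-\log|y|).$$
Below, $\gamma$ is a multi-index, on which constants may depend.

First let $1\le|y|\le{\rm e}^U$. By (\ref{reg}), we have $0\le\Theta\le\min\{\epsilon_U|y|,\epsilon(0)\log|y|\}$, and $|\partial^\gamma\Theta|\le C\epsilon_U$ for $\gamma\neq0$. Thus $W\ge0$ and $|\partial^\gamma W|\le C\epsilon_U|y|^C$ for all $\gamma$. The cutoff acts only where $|y|\ge\frac34{\rm e}^U$, and there $\epsilon_U\ge\epsilon(0){\rm e}^{-U}\ge c/|y|$. It follows that
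\begin{equation}\label{far}
|\partial^\gamma E(y)|\le C\epsilon_U{\rm e}^{-|y|},\qquad|y|\ge1.
\end{equation}

Next let $0<|y|\le1$. Then $-\epsilon_U\log(1/|y|)\le\Theta\le0$, and $|\partial^\gamma{\rm e}^\Theta|\le C\epsilon_U|y|^{-|\gamma|}$ for $\gamma\ne0$. Hence $|\partial^\gamma W|\le C\epsilon_U|y|^{1-|\gamma|}$ for all $\gamma$. When $|\gamma|\ge3$, at least one derivative falls on ${\rm e}^\Theta$, and the bound improves to $C\epsilon_U|y|^{2-|\gamma|}$. From
$$E=-W+(1-{\rm e}^{-|y|^2})W+{\rm e}^{-|y|^2}({\rm e}^{-W}-1+W),$$
whose last bracket is $W^2$ times a smooth function of $W$, and from (\ref{far}), we obtain
\begin{equation}\label{symb}
\|E\|_{L^1}\le C\epsilon_U,\qquad|\partial^\gamma E(y)|\le C\epsilon_U|y|^{2-|\gamma|}\quad(|\gamma|\ge3,\ y\ne0).
\end{equation}
The derivatives of order at most two are $O(1/|y|)$ at zero, and $n\ge4$. So the third derivatives of $E$, as distributions, are integrable functions.

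Split a third derivative by a smooth cutoff at radius $1/|\xi|$. By (\ref{symb}), the inner part has $L^1$ norm at most $C\epsilon_U|\xi|^{1-n}$. After $n$ integrations by parts, the transform of the outer part at $\xi$ is bounded by
$$C\epsilon_U|\xi|^{-n}\int_{|y|\ge1/|\xi|}|y|^{-1-n}\dd y=C\epsilon_U|\xi|^{1-n}.$$
Therefore $|\xi|^3|\widehat E(\xi)|\le C\epsilon_U|\xi|^{1-n}$. With the $L^1$ bound, this proves (\ref{Ehat}).

\emph{Step 3: the amplitude.} Let $\lambda>0$ be a constant, to be fixed below. By (\ref{mass}), we can choose $\xi_0\ge{\rm e}^3$ so that the measure
$$m({\rm d}\xi)=\lambda\,\delta(\log|\xi|)\,|\xi|^{-n}1_{\{|\xi|\ge\xi_0\}}\dd\xi$$
has mass at most $1/2$. The function $\beta_0(x)=1+\int\cos(\xi\cdot x)\,m({\rm d}\xi)$ is continuous, radial and at least $1/2$.

Let $m_U$ be the image of $m$ under $\xi\mapsto{\rm e}^{-U}\xi$. On $|\xi|\ge\xi_0{\rm e}^{-U}$ it has density $\lambda V$, where $V(\xi)=\delta(U+\log|\xi|)|\xi|^{-n}$. With $\Phi(\xi)=\pi^{n/2}{\rm e}^{-|\xi|^2/4}$, the transform of $\beta_0({\rm e}^{-U}y)f_U(y)$ is
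$$S=\Phi+m_U*\Phi+\widehat E+m_U*\widehat E.$$
If $|\xi|^2\le\log U$, then $S(\xi)\ge U^{-1/4}-C\epsilon_U$. By (\ref{small}), this is positive for large $U$.

Now let $|\xi|^2\ge\log U$, with $U$ large. On $|\eta|\ge1$, the function $V(\eta)$ is radially decreasing and satisfies $V(\eta)\le2^{n+1}V(2\eta)$. Hence $m_U*\Phi(\xi)\ge c_2\lambda V(\xi)$. Splitting $m_U$ at radius $|\xi|/2$ and using (\ref{Ehat}), we also get
$$|\widehat E(\xi)|+|m_U*\widehat E(\xi)|\le C_2\epsilon_U|\xi|^{-n-2}+C_2\epsilon_U\lambda V(\xi).$$
The constants $c_2,C_2$ do not depend on $\lambda$, $\xi_0$ or $U$. The function $|\xi|^2\delta(U+\log|\xi|)$ is nondecreasing in $|\xi|$, so in the present range it is at least $\delta(2U)\log U\ge\epsilon_U/8$. In other words, $\epsilon_U|\xi|^{-n-2}\le8V(\xi)$. Thus
$$S(\xi)\ge(c_2\lambda-8C_2-C_2\lambda\epsilon_U)V(\xi).$$
For $\lambda=16C_2/c_2$, this is positive when $U$ is large.

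We have shown that $\beta_0\zeta{\rm e}^{-t\psi_0}$ is positive definite on $\R^n$ for all $t\ge T$. Differences $x$ of points of $\T$ satisfy $|x|/4\le\sqrt2/2<3/4$. So Lemma \ref{lem:red}(i) applies to
$$\nu=1+\psi_0(x/4),\qquad B=\beta_0(x/4)\,{\rm e}^{-T\psi_0(x/4)}>0.$$
The excess $\psi_0(x/4)$ is positive for $\rho>0$, and for small $\rho$ it is at most $\rho^2g(\rho/4)\le\rho^2g(\rho)$. This completes the proof of Theorem \ref{thm:flat}. \hfill$\Box$

\medskip
The amplitude just constructed is very rough at lag zero. Some roughness of the parameters is unavoidable.

\begin{proposition}
Let $p=1$, and let (\ref{model}) be positive definite with H\"older continuous $A$, $\alpha$ and $\nu$. On each angular axis, either $\psi$ vanishes near zero or $\psi(\theta)\ge c\theta^2$ near zero.
\end{proposition}
{\bf Proof.} If zeros of $\psi$ accumulate at the origin, Lemma \ref{lem:sub} shows that their multiples in a fixed neighborhood are zeros. Then $\psi$ vanishes there by continuity. So we may assume that $q(\theta)=\psi(\theta)/\theta^2$ is positive for small $\theta>0$.

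The function $\beta$ of Lemma \ref{lem:red} satisfies $|1-\beta(\theta)|\le C\theta^{2a}$ for some $a\in(0,1/2]$. Positive definiteness gives $\phi_t(0)-\phi_t(2\theta)\le4\{\phi_t(0)-\phi_t(\theta)\}$. If $q(2\theta)\le1$, take $t=\theta^a/\psi(2\theta)$. Then (\ref{asym}) yields
$$\theta^a-C\theta^{2a}\le\theta^aq(\theta)/q(2\theta).$$
If $q(2\theta)>1$, then $q(\theta)\ge1/2$ by Lemma \ref{lem:sub}. In both cases,
$$\min\{q(\theta),1/2\}\ge(1-C\theta^a)\min\{q(2\theta),1/2\}.$$
We iterate this from an interval $[\theta_0,2\theta_0]$ with $\theta_0$ small. The product of the factors is bounded away from zero, and the claim follows. \hfill$\Box$

\section{Conclusions}

The variogram condition on a lag-dependent Mat\'ern smoothness comes from fixing the amplitude. Once the amplitude is free, smooth scalar functions are subject only to the local conditions of Theorem \ref{thm:class}. Quadratic growth at lag zero survives for continuous functions, up to the factors permitted by (\ref{test}).

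The same answers hold for a lag-dependent range in models of Gneiting type. Indeed, by partial Fourier transformation, $A(s,r)\exp\{-h^2/\nu(s,r)\}$ is positive definite exactly when $A\nu^{d/2}{\rm e}^{-t\nu}$ is positive definite for all $t\ge0$. This property implies (\ref{asym}), and all our constructions provide it. Hence Theorems \ref{thm:class} and \ref{thm:flat} also describe these range functions.

Some questions remain. We have not characterized all continuous admissible functions. Theorem \ref{thm:flat} concerns bounds valid at all small lags, and does not address the size of $\psi$ along a sparse sequence of lags. Finally, we have not computed the constant $T$ in Theorem \ref{thm:multi}. Its least value determines how much correlation that model can retain.

\end{document}
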